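# EXACT LOCAL SOLUTIONS OF BLOCK-STRUCTURED QUADRATIC BILEVEL PROGRAMS IN POLYNOMIAL AND QUASI-POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bounded quadratic bilevel programs with rational data, a convex lower level and a given feasible solution. Suppose that the problem splits into blocks, that the follower in each block responds to one scalar chosen by the leader, and that the blocks interact only through products of these scalars in a convex upper level objective. If the blocks form a chain, we compute an exact locally optimal solution in polynomial time, however many blocks, variables and constraints there are. For an arbitrary interaction graph with balanced signs, a recent algorithm for Tarski fixed points leads to quasi-polynomial time. No nondegeneracy is assumed. Arbitrary blocks, including those with a nonconvex upper level objective, are admitted at a cost exponential in the size of the largest such block.

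**Key words.** Bilevel programming, quadratic programming, local optimality, polynomial algorithm, Tarski fixed point

## 1. Introduction

In a quadratic bilevel programming problem (QBP), a leader minimizes a quadratic function while a follower responds by solving a convex quadratic program. Vicente et al. [1] developed descent methods for such problems. The main theorem of Han, Liu and Wang [2] states that, for a bounded problem with a convex upper level objective, their algorithm passes from a feasible solution to a locally optimal one in finitely many iterations. Their iteration bound counts faces of a polyhedron and can be exponential. Hu et al. [3] recently gave randomized branch methods with almost sure stationarity guarantees. Prokopyev and Ralphs [4] proved that finding a local solution is NP-hard even for linear problems, so an efficient algorithm has to exploit some structure.

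One useful structure is a follower of fixed dimension; see Deng [5], Ketkov and Prokopyev [6], and Buchheim and Duer [7]. For large followers, the closest result is due to Sugishita and Carvalho [8]. They find a local solution in polynomial time when both levels are linear, the leader has one variable, and the only upper level constraints are bounds on that variable. They also show that global optimization is NP-hard in this case. A scalar search is likewise used in [9] for quadratic programs with one negative eigenvalue. Dynamic programming on trees, as in [10], handles many scalars, but it works with explicit lists of the pieces of the cost functions. In a bilevel problem these lists can be exponentially long.

Here we replace finite convergence by polynomial and quasi-polynomial bounds for problems in which neither the leader nor the follower has bounded dimension. The problem consists of $k$ blocks which interact, with balanced signs, through one scalar each (Definition 2.1). Let $L$ be the input length. Given a feasible solution, we find an exact local solution in either of the times

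$$2^{O(\kappa)}(2^\delta L)^{O(\delta)}\qquad\text{and}\qquad 2^{O(\kappa)}L^{O(\log^2(k+1))}.$$

The number $\delta$ is a depth of the interaction graph and equals $1$ for a chain. The number $\kappa$ is zero if the upper level objective is convex and each follower sees only its own scalar. The second bound uses the fixed point algorithm of the preprint [11], and the first does not. The case $k=1$ already contains the local search theorem of [8] and, for rational data, the finite computability asserted in [2].

Several ingredients are classical. We use submodularity as in Topkis [12], nested bisection of boxes as in Dang, Qi and Ye [13], monotone pivoting in the spirit of Chandrasekaran [14], and the shooting idea from boundary value problems. The new points are a shooting procedure that treats a whole chain with one level of bisection, a system of tolerances that creates no false local minima, and a monotone map whose fixed points all give exact local minima.

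Section 2 reduces the problem to the minimization of a function of $k$ scalars. Section 3 shows two obstacles. The algorithms are stated in Section 4 and analyzed in Section 5, and Section 6 discusses their limits.

## 2. Preliminaries

The problem (QBP) is

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad A_1x+B_1y\le\beta_1,\quad x\ge0,\quad y\in R(x),$$

where

$$R(x)=\arg\min_y\{\tfrac12y^TQy+y^T(Sx+c)\mid A_2x+B_2y\le\beta_2,\ y\ge0\}.$$

Throughout, the data are rational, $F$ is any quadratic function, $Q$ is symmetric positive semi-definite, and

$$P=\{(x,y)\ge0\mid A_ix+B_iy\le\beta_i,\ i=1,2\}$$

is bounded. The feasible set of (QBP) is denoted by $\Psi$. As in [2], a point $(x^0,y^0)\in\Psi$ is given, and we take it to be rational.

We call $(\bar x,\bar y)\in\Psi$ *locally optimal* if $F(\bar x,\bar y)\le F(x,y)$ for all $(x,y)\in\Psi$ with $x$ near $\bar x$. Since $y$ need not be near $\bar y$, this implies local optimality in the sense of [2].

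**Definition 2.1.** A *decomposition* of (QBP) is a partition of the variables into blocks $(x^j,y^j)$, $j\in V=\{1,\dots,k\}$, together with rational linear forms $t_j=\pi_j^Tx^j$, such that

(a) each constraint of either level, and each monomial of the lower level objective, involves only one block;

(b) $F(x,y)=\sum_jF_j(x^j,y^j)-\frac12t^TWt$, where $W=(w_{ij})$ is symmetric with zero diagonal.

Its *interaction graph* $G$ has the edges $ij$ with $w_{ij}\ne0$. The decomposition is *balanced* if changing the signs of some $t_j$ makes $W$ entrywise nonnegative. This is always possible when $G$ is a forest.

Block $j$ is *simple* if its lower level problem depends on $x^j$ only through $t_j$, and $F_j$ is convex on the subspace $\{\pi_j^Tx^j=0,\ Q_jy^j=0\}$. Here $Q_j$ is the corresponding diagonal block of $Q$. We let $\kappa$ be the largest number of inequalities, including sign constraints, in a block that is not simple. If all blocks are simple, $\kappa=0$.

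**Definition 2.2.** Only the empty graph has depth $0$. A connected graph has *depth at most* $\delta\ge1$ if it contains an induced path $v_1,\dots,v_s$ with $s\ge1$, called its *spine*, such that each component of the remaining graph is adjacent to exactly one $v_l$ and has depth at most $\delta-1$. An arbitrary graph has depth at most $\delta$ if all its components do.

Paths have depth $1$. Stars and cycles have depth at most $2$, and every graph on $k$ vertices has depth at most $k$. Repeatedly taking a centroid as the spine shows that a forest has depth at most $1+\log_2k$.

Fix a balanced decomposition, and let $L$ be the encoding length of all the given objects. After rescaling the forms $t_j$ and multiplying $F$ by a positive number, we may assume that

$$|t_j|\le1\ \text{ on }P,\qquad w_{ij}\ge0,\qquad \sum_iw_{ij}\le1.$$

By (a), $\Psi$ is the product of the feasible sets $\Psi_j$ of the blocks. Choose a common upper bound $\bar F$ of polynomial length for the $F_j$ on $P$, and put $t_j^0=\pi_j^T(x^0)^j$. For $\tau\in[-1,1]$ define

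$$\psi_j(\tau)=\min\{F_j(x^j,y^j)\mid (x^j,y^j)\in\Psi_j,\ t_j=\tau\},$$

$$\varphi_j(\tau)=\min\{\psi_j(\tau),\ \bar F+2|\tau-t_j^0|\},$$

with $\min\emptyset=+\infty$. Outside $[-1,1]$ let $\varphi_j=+\infty$. Finally, let

$$\Phi(t)=\sum_j\varphi_j(t_j)-\tfrac12t^TWt.$$

Because $W$ is nonnegative, $\Phi$ is submodular. That is, with $\wedge,\vee$ denoting the componentwise minimum and maximum,

$$\Phi(t)+\Phi(z)\ge\Phi(t\wedge z)+\Phi(t\vee z).\tag{1}$$

An *arc* is a function that equals a polynomial of degree at most two on a compact interval, possibly a single point, and equals $+\infty$ elsewhere. The *height* of a fraction in lowest terms is the larger of the absolute values of its numerator and denominator. We use that convex quadratic programs are exactly solvable in polynomial time [15], as well as the standard size bounds for linear systems and the continued fraction method [16].

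**Lemma 2.1.**

(i) Each $\varphi_j$ is the minimum of finitely many arcs whose coefficients and endpoints have height at most $H$, where $\log_2H$ is a fixed polynomial in $L$. In particular, $\varphi_j$ is lower semicontinuous.

(ii) For rational $\tau$, one can compute $\psi_j(\tau)$, and a rational minimizer when it is finite, in time $2^{O(\kappa)}$ times a polynomial in $L$ and the length of $\tau$.

(iii) If $z\in[-1,1]^k$ is a local minimizer of $\Phi$, then all $\psi_j(z_j)$ are finite, and the corresponding minimizers form a locally optimal solution of (QBP).

*Proof.* (i) Fix a complementarity pattern in the K-K-T conditions of follower $j$. This gives a polyhedron in the variables $\zeta$, consisting of $x^j,y^j$ and the follower's multipliers. The projections of these polyhedra are polytopes with union $\Psi_j$.

Now write the K-K-T conditions for minimizing $F_j$ on one such polyhedron subject to $t_j=\tau$, and again fix a complementarity pattern. We obtain a polyhedron $Z$ in $\tau$, $\zeta$ and the new multipliers. Every point of $Z$ gives a point of $\Psi_j$, and every minimizer defining $\psi_j(\tau)$ occurs in some $Z$.

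Suppose $\zeta,\zeta'$ occur in $Z$ with the same $\tau$. The gradients of $F_j$ at both points are combinations of normals of constraints that are tight at both points. Hence

$$F_j(\zeta')-F_j(\zeta)=\tfrac12\big(\nabla F_j(\zeta)+\nabla F_j(\zeta')\big)^T(\zeta'-\zeta)=0.$$

So on $Z$ the value of $F_j$ depends on $\tau$ only. If $Z\neq\emptyset$, the least and greatest values of $\tau$ on $Z$ are attained at points of polynomial length. Evaluating $F_j$ on the segment between them gives an arc of polynomial length. The function $\psi_j$ is the minimum of these arcs, and $\varphi_j$ requires two more.

(ii) If the block is not simple, there are $2^{O(\kappa)}$ polyhedra $Z$. In each, look for a point with the given $\tau$ by linear programming, and keep the best one.

If the block is simple, solve the follower's problem for $t_j=\tau$. If it has no solution, then $\psi_j(\tau)=+\infty$. Otherwise let $\hat y$ be a solution and $\hat c$ the linear cost vector. The optimal responses are exactly the feasible $y^j$ with $Q_jy^j=Q_j\hat y$ and $\hat c^Ty^j=\hat c^T\hat y$. After eliminating these equations and $t_j=\tau$, the problem defining $\psi_j(\tau)$ is a convex quadratic program.

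(iii) The set on which $\psi_j$ is finite is closed and contains $t_j^0$. If $z_j$ lay outside it, moving $z_j$ towards $t_j^0$ would decrease $\Phi$ at a rate of at least $2-|(Wz)_j|\ge1$. Thus all $\psi_j(z_j)$ are finite, and the minimizers form a point of $\Psi$ with value $\Phi(z)$. Any feasible $(x,y)$ with nearby $x$ has $t$ near $z$, so $F(x,y)\ge\Phi(t)\ge\Phi(z)$. ∎

Let $K$ be the set of real roots of the nonzero integer polynomials of degree at most two with coefficients bounded by $2H^6$ in absolute value. It contains all endpoints of the arcs and all points where two distinct arc polynomials agree. Therefore $\varphi_j$ equals a single arc polynomial on each component of $[-1,1]\setminus K$. The rational points of $K$ are the fractions of height at most $2H^6$.

We write $\varphi_j^-$ and $\varphi_j^+$ for the left and right derivatives. Where $\varphi_j$ is discontinuous from the side in question, they equal $-\infty$ and $+\infty$ respectively.

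Put $\rho=2^{-\sigma}$, where the integer $\sigma$ is a sufficiently large polynomial in $L$. We require $2^\sigma>6H^6$, and the proofs of Lemmas 2.2 and 5.4 impose further polynomial lower bounds. An interval in $[-1,1]$ is *short* if it has rational endpoints and length at most $2\rho$. A box is short if all its sides are.

**Lemma 2.2.** A short interval contains at most one point of $K$. If that point is rational, it can be found in polynomial time. If it is irrational, then $\varphi_j$ is continuous there, and the polynomials $q_1,q_2$ representing $\varphi_j$ to its left and right satisfy $q_2'\le q_1'$ on the whole interval.

Moreover, at any rational $\tau\in[-1,1]$, the one-sided polynomials and derivatives of $\varphi_j$ can be computed from a constant number of values at points of length polynomial in $L$ and the length of $\tau$.

*Proof.* By Liouville's inequality, distinct points of $K$ are at least $H^{-O(1)}$ apart. This proves the first statement for large $\sigma$, and continued fractions give the second.

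No arc ends at an irrational point $\theta$. Hence $\varphi_j$ is a minimum of polynomials near $\theta$, and $q_1'(\theta)\ge q_2'(\theta)$. If $q_1\ne q_2$, then $\theta$ is a simple root of $q_1-q_2$, since a double root would be rational. So $q_1'(\theta)-q_2'(\theta)$ is the square root of a nonzero discriminant and is at least $H^{-O(1)}$. On the interval, $q_1'-q_2'$ varies by at most $8H\rho$, so it stays positive for large $\sigma$.

Finally, a fraction $\tau\in[-1,1]$ with denominator $D$ is at distance at least $(DH)^{-O(1)}$ from $K\setminus\{\tau\}$. Three values within this distance on one side of $\tau$ determine the polynomial on that side. Comparing it with $\varphi_j(\tau)$ detects a discontinuity. ∎

An increment $d_j$ is *ascending at* $z$ if $d_j>0$ and $\varphi_j^+(z_j)>(Wz)_j$, or if $d_j<0$ and $\varphi_j^-(z_j)<(Wz)_j$.

**Lemma 2.3.** For each $z\in[-1,1]^k$ there is $\mu>0$ with the following property. If $d$ is sufficiently small and $d'$ arises from $d$ by setting some ascending increments to zero, then

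$$\Phi(z+d)\ge\Phi(z+d')+\mu\|d-d'\|_1.$$

*Proof.* For a suitable $\mu>0$, every small ascending increment satisfies

$$\varphi_j(z_j+d_j)-\varphi_j(z_j)-(Wz)_jd_j\ge2\mu|d_j|.$$

The remaining terms of the difference are $O(\|d\|\,\|d-d'\|_1)$. ∎

## 3. Two Observations

The first observation is that walking through $\Psi$ can be slow even when there is only one block and it is simple.

**Example 3.1.** The leader minimizes $-x$ over $0\le x\le1$. With $y_0=x$, the follower solves

$$\min_y\ \sum_{i=1}^m5^{-i}y_i\quad\text{s.t.}\quad |2y_{i-1}-1|\le y_i\le1,\quad i=1,\dots,m.$$

Define $y_0^*=x$ and $y_i^*=|2y_{i-1}^*-1|$. For a feasible $y$, put $s_i=y_i-|2y_{i-1}-1|\ge0$. Induction gives $|y_i-y_i^*-s_i|\le\sum_{l<i}2^{i-l}s_l$, and therefore

$$\sum_i5^{-i}(y_i-y_i^*)\ge\tfrac13\sum_l5^{-l}s_l.$$

So $y^*$ is the unique response. The slope of $y_m^*$ alternates between $-2^m$ and $2^m$, and $\Psi$ is a polygonal line with $2^m$ segments. The only local solution has $x=1$.

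A method that starts at $x=0$ and moves along one segment contained in $\Psi$ per iteration thus needs at least $2^m$ iterations. The iteration bound of [2] is also at least $2^m$ here.

The second observation is that an exact local minimum cannot be read off from a stationary point or from a slightly perturbed problem.

**Example 3.2.** Let $\varphi(\tau)=-\tau$ for $\tau\le0$ and $\varphi(\tau)=-\tau^2$ for $\tau\ge0$. The origin is stationary, and it is a strict local minimizer of $\varphi(\tau)+\varepsilon\tau$ for every $0<\varepsilon<1$. Yet $\varphi$ is strictly decreasing.

Our algorithms therefore search among boxes, and they solve the problem exactly inside a short box.

## 4. The New Algorithms

We begin with a short box $[a,b]$. The *nodes* of coordinate $j$ are $b_j$ and the rational point of $K$ in $[a_j,b_j]$, if there is one.

**Algorithm 4.1.**

Step 0. Set $z=a$.

Step 1. Put $g_j=\varphi_j^+(z_j)-(Wz)_j$ and $J=\{j\mid z_j<b_j,\ g_j\le0\}$. For $j\in J$, let $q_j$ represent $\varphi_j$ immediately to the right of $z_j$. For each component $X$ of the induced graph $G[J]$, put $M_X=\operatorname{diag}(q_j'')_{j\in X}-W_{XX}$.

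Step 2. If every component $X$ has $g_X=0$ and $M_X$ positive semi-definite, return $z$. Otherwise take a component $X$ for which this fails.

Step 3. Choose $d$, positive on $X$ and zero elsewhere, and a bound $\bar\lambda$ as follows.

(a) If $M_X$ is positive definite, take $i\in X$ with $g_i<0$. Let $d_X$ be column $i$ of $M_X^{-1}$ and let $\bar\lambda=-g_i$.

(b) If $M_X$ is singular and positive semi-definite, choose $d$ with $M_Xd_X=0$ and let $\bar\lambda=+\infty$.

(c) Otherwise choose $d$ with $M_Xd_X<0$ componentwise and let $\bar\lambda=+\infty$.

Step 4. Increase $\lambda$ from $0$ until $\lambda=\bar\lambda$ or some $z_j+\lambda d_j$ reaches a node greater than $z_j$. Set $z=z+\lambda d$ and go to Step 1.

The matrix $M_X$ is symmetric and irreducible, with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, its least eigenvalue has a positive eigenvector, and in case (a) its inverse is positive. So $d$ exists, and a rational $d$ can be computed from $M_X$ by linear programming.

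Next we describe how to find a suitable short box. Call $\theta\in(-1,1)$ *marked for $j$, of order $\nu$,* if $\theta$ is an odd multiple of $\rho^\nu$, where $\nu\ge1$ and $\nu\equiv j\pmod k$. Its *tolerance* is $e_j(\theta)=\rho^{\nu+1}$. At all other points put $e_j=0$. Marked points are not in $K$, so $\varphi_j$ is differentiable at them.

Let $\gamma=\rho^{k+2}$. For $0<\eta\le1$ and each $j$,

$$\text{every open interval in $(-1,1)$ of length at least $\eta/3$ contains a $\theta$ with $e_j(\theta)\ge\gamma\eta$.}\tag{2}$$

Indeed, take the least admissible $\nu$ with $\rho^\nu<\eta/6$. The interval contains an odd multiple of $\rho^\nu$, and $\rho^{\nu+1}\ge\rho^{k+1}\eta/6\ge\gamma\eta$.

A box $[a,b]\subseteq[-1,1]^k$ is a *trap for* $U\subseteq V$ if, for all $j\in U$,

$$\varphi_j^-(a_j)-e_j(a_j)<(Wa)_j,\tag{3}$$

$$(Wb)_j<\varphi_j^+(b_j)+e_j(b_j).\tag{4}$$

The box $[-1,1]^k$ is a trap for $V$. Since $W$ is nonnegative, inequalities (3) and (4) at $j$ remain valid when any side other than the $j$-th is reduced.

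The next procedure modifies the box to which it is applied. Put $c_\delta=2k(2^\delta-1)$, so that $c_\delta=2c_{\delta-1}+2k$.

**Algorithm 4.2.** Shrink$(U,\delta,\varepsilon)$, where $G[U]$ has depth at most $\delta$.

Step 0. If $U$ is empty, return. If $G[U]$ is disconnected, treat its components in turn and return. Otherwise let $v_1,\dots,v_s$ be its spine, and let $U_l$ be the union of the remaining components adjacent to $v_l$. Put $\varepsilon_l=\gamma^{c_{\delta-1}+s-l}\varepsilon$ for $l=1,\dots,s$, and set $i=1$.

Step 1. If $b_{v_i}-a_{v_i}\le\varepsilon_i$, go to Step 5. Otherwise make a copy $[a',b']$ of $[a,b]$, set $l=i$, and let $I$ be the open middle third of $[a_{v_i},b_{v_i}]$.

Step 2. Put $\eta=\gamma^{l-i+1}\varepsilon_i$. Choose $\theta\in I$ with $e_{v_l}(\theta)\ge\eta$, and set $a'_{v_l}=b'_{v_l}=\theta$. Apply Shrink$(U_l,\delta-1,\eta)$ to $[a',b']$.

Step 3. If $a'$ satisfies (3) at $v_l$, set $a=a'$ and go to Step 1. Otherwise, if $b'$ satisfies (4) at $v_l$, set $b=b'$ and go to Step 1.

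Step 4. Let $I$ be the set of $\tau$ for which setting $a'_{v_{l+1}}=b'_{v_{l+1}}=\tau$ would make both inequalities hold at $v_l$. Set $l=l+1$ and go to Step 2.

Step 5. Apply Shrink$(U_i,\delta-1,\varepsilon)$ to $[a,b]$. If $i=s$, return. Otherwise set $i=i+1$ and go to Step 1.

A passage from Step 1 through Steps 2–4 and back to Step 1 is called a *shot*.

**Example 4.1.** In each of $k$ periods the leader sets a scalar $x_j$, such as a price or a capacity, and a follower of arbitrary size responds with $y^j$. Upper level constraints may couple $x_j$ with $y^j$. The leader pays convex quadratic period costs and an adjustment cost $\frac14\sum_j(x_{j+1}-x_j)^2$. All blocks are simple and $G$ is a path. If $0\le x_j\le1$, we may take $t_j=x_j$ and $w_{j,j+1}=\frac12$. Up to the tolerances, a shot then follows the recurrence

$$\theta_{l+1}=2\varphi_l'(\theta_l)-\theta_{l-1}.$$

If this trajectory leaves the box downwards, the shot improves the lower corner. If it leaves upwards, the shot improves the upper corner. If it stays inside, the inequalities of the last period decide.

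We can now state the two complete methods.

**Algorithm 4.3.** Apply Shrink$(V,\delta,\rho)$ to $[-1,1]^k$. Apply Algorithm 4.1 to the resulting box, obtaining $z$. Return the minimizers that define the values $\psi_j(z_j)$.

**Algorithm 4.4.** For $t$ in the grid $\Gamma=\rho\mathbb Z^k\cap[-1,1]^k$, let $z(t)$ be the output of Algorithm 4.1 on $[t-\rho\mathbf 1,t+\rho\mathbf 1]\cap[-1,1]^k$. Find a fixed point $t$ of the map

$$T:\Gamma\to\Gamma,\qquad T(t)=\rho\lfloor z(t)/\rho\rfloor,$$

where rounding is componentwise. Return the minimizers that define the values $\psi_j(z_j(t))$.

## 5. Polynomial and Quasi-Polynomial Convergence

The analysis rests on four lemmas. Call $u\in[a,b]$ *right-minimal* in $[a,b]$ if $\Phi(t)\ge\Phi(u)$ for all $t\in[u,b]$ near $u$.

**Lemma 5.1.** Algorithm 4.1 stops after $O(k^2)$ iterations, and its iterates are rational of length polynomial in $L$ and the length of $(a,b)$. Its output is the componentwise least right-minimal point of $[a,b]$, and it is a local minimizer of $\Phi$ on $[a,b]$.

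*Proof.* In at most $2k$ iterations does a coordinate reach a node or pass an irrational point of $K$. Every other iteration is of type (a) with $\lambda=-g_i$. Such an iteration makes $g_i$ zero, leaves the other $g_j$ with $j\in J$ unchanged, and removes no index from $J$. Hence at most $k$ of them occur consecutively, and there are $O(k^2)$ iterations in all.

Each step length is either $(Wz)_i-q_i'(z_i)$ or $(\text{node}-z_j)/d_j$. So each iteration applies to $z$ an affine map whose coefficients have polynomial length, independently of the length of $z$. A composition of $O(k^2)$ such maps has polynomial length.

At termination, let $d\ge0$ be small with $z+d\le b$. Its nonzero increments outside $J$ are ascending. By Lemma 2.3 and Step 2,

$$\Phi(z+d)\ge\Phi(z)+\tfrac12\sum_Xd_X^TM_Xd_X\ge\Phi(z).$$

Thus the output is right-minimal.

Let $u$ be any right-minimal point. We claim that $z\le u$ throughout. This holds at the start. Suppose that some step destroys it. Then, for some $\lambda\ge0$ smaller than the step length, the point $z'=z+\lambda d$ satisfies $z'\le u$, with $z'_j=u_j$ for some $j\in X$.

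For every such $j$, the number $u_j$ precedes the next node of coordinate $j$. So $u_j<b_j$, and Lemma 2.2 gives $\varphi_j^+(u_j)\le q_j'(u_j)$. Consequently,

$$0\le\varphi_j^+(u_j)-(Wu)_j\le q_j'(z_j')-(Wz')_j=g_j+\lambda(M_Xd_X)_j\le0.$$

Equality holds throughout, which forces $z'$ and $u$ to agree at all neighbors of $j$. Since $X$ is connected, they agree on $X$ and on its neighbors, and

$$g_X+\lambda M_Xd_X=0.$$

In case (a) this contradicts $\lambda<-g_i$. In case (b) it gives $g_X=0$, contrary to the choice of $X$. In case (c) it gives $\lambda=0$ and $g_X=0$. Then, for small $\alpha>0$,

$$\Phi(u+\alpha d)-\Phi(u)=\tfrac12\alpha^2d_X^TM_Xd_X<0,$$

contrary to the right-minimality of $u$. This proves the claim.

Finally, let $z$ be the output, and let $u$ be a global minimizer of $\Phi$ on $[a,z]$. If $t\in[a,b]$ is near $u$, then $t\vee z$ is near $z$. So (1) gives

$$\Phi(t)\ge\Phi(t\wedge z)+\Phi(t\vee z)-\Phi(z)\ge\Phi(u).$$

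Hence $u$ is a local minimizer on $[a,b]$. In particular it is right-minimal, so $z\le u$, and therefore $z=u$. ∎

**Lemma 5.2.** Let $[a,b]$ and $[a',b']$ be short boxes with $a\le a'$ and $b\le b'$. Then the outputs $z,z'$ of Algorithm 4.1 on these boxes satisfy $z\le z'$.

*Proof.* Put $u=z'\wedge b\in[a,b]$, and let $d\ge0$ be small with $u+d\le b$. If $d_j>0$, then $u_j=z_j'$. Hence $z'+d\le b'$ and

$$\Phi(u+d)-\Phi(u)=\Phi(z'+d)-\Phi(z')+d^TW(z'-u)\ge0.$$

So $u$ is right-minimal in $[a,b]$, and Lemma 5.1 gives $z\le u\le z'$. ∎

**Lemma 5.3.** Let $0<\varepsilon\le1$ and let $[a,b]$ be a trap for $U$. Suppose that its sides at the neighbors of $U$ outside $U$ have length at most $\gamma^{c_\delta}\varepsilon$. Then Shrink$(U,\delta,\varepsilon)$ is well defined and terminates. It reduces only sides in $U$, and it produces a trap for $U$ whose sides in $U$ have length at most $\varepsilon$. Every point $\theta$ chosen in this call or its subcalls has tolerance at least $\gamma^{c_\delta}\varepsilon$.

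*Proof.* We use induction on $\delta$, the case $\delta=0$ being empty. We may assume that $G[U]$ is connected.

The number $\eta$ in Step 2 is at least $\gamma^{c_{\delta-1}+2k}\varepsilon$. Thus

$$\gamma^{c_\delta}\varepsilon\le\gamma^{c_{\delta-1}}\eta\le\eta.\tag{5}$$

We show that whenever Step 2 is entered, $[a',b']$ is a trap for $U$, the interval $I$ lies in its side at $v_l$, and a suitable $\theta$ exists. For $l=i$ this follows from Step 1 and (2).

Setting the side at $v_l$ to $\{\theta\}$ preserves (3) and (4) at all other vertices of $U$. The neighbors of $U_l$ outside $U_l$ are $v_l$ and vertices outside $U$. By (5), the induction hypothesis applies to the recursive call. After that call, (3) and (4) hold on $U\setminus\{v_l\}$.

At this moment, every neighbor of $v_l$ other than $v_{l+1}$ has a side of length at most $\eta$:

- For vertices in $U_l$, this results from the recursive call.
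- For vertices outside $U$, it follows from (5).
- The side at $v_{l-1}$, if this vertex exists, is a point when $l>i$. When $l=i$, its length is at most $\varepsilon_{i-1}=\eta$.

By Definition 2.2 there are no other neighbors.

Let $\alpha^-$ and $\alpha^+$ be the contributions of these neighbors to $(Wa')_{v_l}$ and $(Wb')_{v_l}$. Put $e=e_{v_l}(\theta)$ and

$$\omega^-=\varphi_{v_l}'(\theta)-e-\alpha^-,\qquad \omega^+=\varphi_{v_l}'(\theta)+e-\alpha^+.$$

The row sums of $W$ are at most $1$, so $\alpha^+-\alpha^-\le\eta$. Since $e\ge\eta$, we get $\omega^+-\omega^-\ge\eta$.

If $l=s$, the two tests of Step 3 read $\omega^-<0$ and $0<\omega^+$, and at least one succeeds. If $l<s$ and both fail, then, with $w=w_{v_lv_{l+1}}\in(0,1]$,

$$wa'_{v_{l+1}}\le\omega^-<\omega^+\le wb'_{v_{l+1}}.$$

The new interval is $I=(\omega^-/w,\omega^+/w)$. It lies in the side at $v_{l+1}$ and has length at least $\eta$, so (2) supplies the next $\theta$. We regard this $\theta$ as assigned at once, which restores both inequalities at $v_l$. More precisely, then, the invariant carried along the shot is this: immediately after each assignment in Step 2, (3) and (4) hold at all vertices of $U$ except possibly the one just assigned. This is all that the argument above uses.

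It follows that each shot ends in Step 3. The accepted corner satisfies its inequalities at every vertex of $U$, and the other corner is unchanged. So $[a,b]$ remains a trap for $U$. Its side at $v_i$ has lost at least one third of its length, and no side has grown. Step 5 is therefore reached after $O(1+\log(1/\varepsilon_i))$ shots.

The induction hypothesis applies to the call in Step 5, because $\varepsilon_i\le\gamma^{c_{\delta-1}}\varepsilon$. After this call, the sides at $v_i$ and in $U_i$ have length at most $\varepsilon$. The bound on the tolerances follows from (5) and induction. ∎

The tolerances allow a corner of a trap to have a small derivative of the wrong sign. The last lemma shows that this never produces a false solution.

**Lemma 5.4.** Let $[a,b]$ be a trap for $V$, and let $z$ be a rational local minimizer of $\Phi$ on $[a,b]$. Then $z$ is a local minimizer of $\Phi$.

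*Proof.* For $z_j\notin K$, let $q_j$ represent $\varphi_j$ near $z_j$, and define the affine function $r_j(t)=q_j'(t_j)-(Wt)_j$. Put

$$E=\{j\mid e_j(z_j)>0,\ |r_j(z)|\le e_j(z_j)\}.$$

Suppose $j\notin E$ and $z_j=a_j$. By (3), $\varphi_j^-(z_j)-(Wz)_j<e_j(z_j)$. The left side is therefore negative, either because $e_j(z_j)=0$ or because $|r_j(z)|>e_j(z_j)$. The same argument applies at $b_j$. Hence small increments that leave the box in coordinates outside $E$ are ascending, and Lemma 2.3 gives

$$\Phi(z+d)\ge\Phi(z)\quad\text{for all small }d\text{ with }d_E=0.\tag{6}$$

If $E\neq\emptyset$, let $v\in E$ be the index for which $z_v$ has the largest order $\nu$. We show that (6) remains true with $E\setminus\{v\}$ in place of $E$. Repeating this until $E$ is empty proves the lemma.

Orders belonging to different indices are different. So the numbers $z_j$ with $j\in E\setminus\{v\}$ are integer multiples of $\rho^{\nu-1}$. Let

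$$N=\{j\notin E\mid z_j\notin K\},\qquad N'=\{j\notin E\mid z_j\in K\}.$$

By (6), $r_j(z)=0$ on $N$, and $\varphi_j^-(z_j)\le(Wz)_j\le\varphi_j^+(z_j)$ on $N'$. Let $N''$ consist of the $j\in N'$ for which one of these two inequalities is tight. Then $z$ solves the linear system

$$\begin{aligned}t_j&=z_j&&(j\in N'\cup(E\setminus\{v\})),\\ r_j(t)&=0&&(j\in N),\\ (Wt)_j&=(Wz)_j&&(j\in N'').\end{aligned}\tag{7}$$

Apart from the $z_j$ with $j\in E\setminus\{v\}$, all data of (7) have length bounded by a polynomial in $L$ that does not depend on $\sigma$. For the last group of equations, this holds because $(Wz)_j$ is the derivative of an arc polynomial at a rational point of $K$.

Consider (7), possibly augmented by one of the equations $t_v=z_v$ and $r_v(t)=0$. If an affine function is constant on the nonempty solution set, its linear part is a combination of the rows. Cramer's rule therefore gives a bound $\Delta=2^{\mathrm{poly}(L)}$, independent of $\sigma$, with the following property:

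> If $t_v$ or $r_v$ is constant on the nonempty solution set, its value is an integer multiple of $\rho^{\nu-1}/D$ for some integer $1\le D\le\Delta$. When $t_v=z_v$ is among the equations, the same holds with $\rho^\nu/D$.

We choose $\sigma$ so that $2^\sigma>\Delta$. Then $z_v$, being an odd multiple of $\rho^\nu$, is not an integer multiple of any such $\rho^{\nu-1}/D$. Hence $t_v$ is not constant on the solutions of (7), and the homogeneous system has a solution $h$ with $h_v=1$.

All homogeneous solutions are supported on $N\cup\{v\}$. Let $M$ be the Hessian of $\Phi$ at $z$ in these variables, so that $(Mh)_N=0$. If $h'$ is a homogeneous solution with $h'_v=0$, then

$$(Mh')_v=h^TMh'=h'^TMh=0.$$

Thus $r_v$ is constant on the solutions of (7) with $t_v=z_v$, and $r_v(z)$ is an integer multiple of some $\rho^\nu/D$. Since $|r_v(z)|\le\rho^{\nu+1}<\rho^\nu/D$, we obtain $r_v(z)=0$.

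Now add $r_v(t)=0$ to (7). The point $z$ is still a solution, and again $t_v$ is not constant. So $h$ can be chosen with $h_v=1$ and $Mh=0$. For small $\lambda$ and small $d$ with $d_E=0$, expanding the quadratic terms gives

$$\Phi(z+d+\lambda h)=\Phi(z+d)-\lambda\sum_{j\in N'\setminus N''}(Wh)_jd_j.$$

All nonzero increments in $N'\setminus N''$ are ascending. By Lemma 2.3 and (6),

$$\Phi(z+d)\ge\Phi(z)+\mu\sum_{j\in N'\setminus N''}|d_j|.$$

Hence $\Phi(z+d+\lambda h)\ge\Phi(z)$ for small $\lambda$. Every small vector that vanishes on $E\setminus\{v\}$ has the form $d+\lambda h$. This is (6) for $E\setminus\{v\}$. ∎

For Algorithm 4.4 we use Theorem 1 of [11]: *a fixed point of an order-preserving map of $\{1,\dots,n\}^k$ into itself, given by an oracle, can be found deterministically with $(\log n)^{O(\log^2k)}$ queries and time.* For $k=1$ we use bisection instead. The main result follows.

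**Theorem 5.1.** Let (QBP) have rational data, with $Q$ positive semi-definite and $P$ bounded. Suppose that a rational feasible solution and a balanced decomposition with $k$ blocks and parameter $\kappa$ are given.

(i) If spines showing that $G$ has depth at most $\delta$ are given, Algorithm 4.3 finds an exact rational locally optimal solution in $2^{O(\kappa)}(2^\delta L)^{O(\delta)}$ bit operations.

(ii) For every $G$, Algorithm 4.4, implemented with the method of [11], finds such a solution in $2^{O(\kappa)}L^{O(\log^2(k+1))}$ bit operations.

*Proof.* (i) By Lemma 5.3, Shrink produces a short trap for $V$. By Lemmas 5.1 and 5.4, the point $z$ is a rational local minimizer of $\Phi$. Lemma 2.1(iii) turns it into a locally optimal solution.

To bound the work, put

$$\Lambda=\log_2\frac1{\gamma^{c_\delta}\rho}=O(2^\delta k^2\sigma).$$

By Lemma 5.3, all box endpoints have $O(\Lambda)$ bits. By (5) and induction, all thresholds $\varepsilon_i$ in all subcalls are at least $2^{-\Lambda}$. A call on a connected set therefore makes $O(k\Lambda)$ shots. These involve $O(k^2\Lambda)$ executions of Step 2 and $O(k^2\Lambda)$ calls on connected sets of smaller depth. In total, Step 2 is executed $(k\Lambda)^{O(\delta)}$ times. Lemmas 2.1(ii), 2.2 and 5.1 now give the stated bound.

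(ii) By Lemma 5.2, $T$ preserves order. The grid $\Gamma$ has $2^{\sigma+1}+1$ points per coordinate, and one evaluation of $T$ costs $2^{O(\kappa)}L^{O(1)}$. So a fixed point $t$ is found within the stated time. It satisfies

$$t_j\le z_j(t)<t_j+\rho\qquad(j\in V).$$

The box used to compute $z(t)$ is therefore a neighborhood of $z(t)$ in $[-1,1]^k$. By Lemma 5.1, $z(t)$ is a local minimizer of $\Phi$, and Lemma 2.1(iii) applies. ∎

**Corollary 5.1.** Under the standing assumptions of Section 2, suppose that a decomposition into simple blocks is given. An exact locally optimal solution can be found in polynomial time in each of the following cases:

(a) $G$ is a path or a star, with any $k$ and any signs;

(b) the decomposition is balanced, and $G$ is a cycle or $k$ is fixed.

If $G$ is any forest, time $L^{O(\log(k+1))}$ suffices.

*Proof.* Apply Theorem 5.1(i) with $\kappa=0$ and the depth bounds stated after Definition 2.2. ∎

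## 6. Conclusions

For a balanced decomposition into simple blocks, finite convergence to a local solution can be replaced by a quasi-polynomial time bound, and by a polynomial one when the depth is bounded. The followers may be degenerate and may have several optimal responses. Upper level constraints may involve the follower's variables within each block. By [8], global optimization is NP-hard already for one simple block.

Every (QBP) has a balanced decomposition with one block, so Theorem 5.1 also covers all rational instances considered in [2], without convexity of $F$. For an unstructured instance, however, the method amounts to enumeration. In view of [4], no polynomial bound holds for all instances unless P = NP.

Unlike a descent method, our algorithms do not guarantee that the solution found is at least as good as the starting point. We leave open whether this guarantee can be added within the same bounds, and whether unbalanced signs or a budget constraint shared by the blocks can be treated efficiently when the number of blocks is fixed.
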